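# UNIFORM RISK AUDITS FOR VERIFIER-GUIDED SELECTION UNDER RARE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst risk of a top-$b$ selector over all $r$-wise independent routing laws can be estimated from polynomially many paid responses, provided the routing probabilities stay away from zero and one. We ask whether one budget can serve all routing probabilities and all candidate counts. For $r\ge2$, such a budget exists exactly when $b\le r$. It is polynomial in $1/\epsilon$ for $b=1$, and at least $\exp(c\epsilon^{-(b-1)})$ for $2\le b\le r$. The audit discards most rare candidates at random and raises the probabilities of the others. Its analysis uses the hypergraph removal lemma. At $b=r$ this dependence is necessary: the audit cost has an elementary bound if and only if clique removal in $r$-uniform hypergraphs has one. Returning a near-optimal routing law admits no uniform budget at any breadth.

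## 1 INTRODUCTION

A verifier-guided selector scores $K$ candidates and continues from the best $b$. A routing bit decides whether each candidate receives its low or its high score. If only low-order statistics of these bits are released, many routing laws remain possible. An auditor then estimates the largest compatible risk by purchasing continuations from retained states.

Anonymous (2026) analyzed this cost for $r$-wise independent bits with probabilities in $[p_0,1-p_0]$. It is polynomial in $1/\epsilon$, uniformly in $K$, for every $b$. The constants depend on $p_0$. This leaves out a router that rarely calls its second verifier, so that each of many candidates has a small chance of a high score.

We ask whether the dependence on $p_0$ can be removed. Rare routing turns the worst risk into the value of a fractional packing problem. If $b>r$, that value can rest on a vanishing fraction of the records. If $b\le r$, a bounded random sample of candidates determines it. Once two candidates are retained, however, the loss can reward large cliques, and the sample must be very large.

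### 1.1 RELATED WORK

The model is due to Anonymous (2026), whose rates change form at $b=2\lfloor r/2\rfloor$. That paper also gives a nearly logarithmic separation between estimating the risk and returning a law, on a restricted family of means. Value estimation and identification are compared for linear bandits in arXiv:2612.11476. Extremal probabilities under limited independence, with a known objective, are studied by Benjamini et al. (2012) and Ramachandra & Natarajan (2022).

Fractional packings in dense graphs were analyzed through regularity by Haxell & Rödl (2001) and Yuster (2005). Sampling theorems for dense optimization problems include Alon, Fernandez de la Vega, Kannan & Karpinski (2003) and Lovász & Vesztergombi (2013). Our upper bound follows this tradition. It must also handle exact moment equations, unequal weights and sets of unbounded size.

The repair bounds of Alon, Goldreich & Mansour (2003), O'Donnell & Zhao (2018) and Chan et al. (2026) grow with the number of bits or the alphabet, so we work with the dual program. Gladkov et al. (2020) study duals under prescribed $r$-dimensional marginals. Our lower bounds use blow-ups and the link between removal and testing, both familiar from Alon (2002) and Goldreich & Trevisan (2003).

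## 2 PROBLEM BACKGROUND: AUDITS WITHOUT A BIAS BOUND

Suppose $K$ pairwise independent bits are each high with probability $1/K$, and the continuation fails when exactly one is high. One compatible law gives mass $K^{-2}$ to every singleton and every pair. Another gives mass $K^{-1}-K^{-2}$ to every singleton and $K^{-2}$ to the full set. Both put the remaining mass on the empty set. Their risks are $1/K$ and $1-1/K$. The second law meets all pair moments on one improbable large set. An auditor must decide which large sets can be used profitably in this way.

In general, let $H\subseteq[K]$ be the set of high candidates. The record $C_b(H)$ consists of its first $b$ elements, or all of $H$ if there are fewer. Every score geometry factors through this record, and some geometry realizes it (Anonymous, 2026, Lemma 6). Record $S$ has an unknown mean loss $\theta_S\in[0,1]$. Put $f(H)=\theta_{C_b(H)}$.

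For a nonnegative measure $Q$ on subsets of $[K]$, write $Q(g)=\sum_HQ_Hg(H)$ and $Q[A]=\sum_{H\supseteq A}Q_H$. For known $p\in[0,1]^K$, put $p_A=\prod_{i\in A}p_i$ and
$$\mathcal U_r(p)=\{P\ge0:P[A]=p_A\text{ for all }|A|\le r\},\qquad R_+(p)=\max_{P\in\mathcal U_r(p)}P(f).$$

A query at $S$ returns a fresh response in $[0,1]$ with conditional mean $\theta_S$. An audit queries adaptively and must estimate $R_+(p)$ within $\epsilon$ with probability $15/16$, for every $\theta$. Let $N(\epsilon;p)$ be its least worst-case expected cost. Our object is
$$N^*_{b,r}(\epsilon)=\sup_K\ \sup_{p\in[0,1]^K}N(\epsilon;p).$$
Replacing $\theta$ by $1-\theta$ treats the smallest compatible risk. Throughout, $r\ge2$ and $b\ge1$ are fixed. Positive constants $c,C$ depend only on them and may change between occurrences.

## 3 PACKING GEOMETRY AND THE UNIFORMITY THRESHOLD

For a set function $g$, define
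$$\widehat g(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}g(A'),\qquad \Delta g(H)=g(H)-\sum_{A\subseteq H,\ |A|\le r}\widehat g(A).$$
The remainder $\Delta g$ vanishes on sets of size at most $r$. A *packing* assigns weights $w_H\ge0$ to sets with $|H|>r$ so that $\sum_{H\supseteq A}w_H\le1$ for every $r$-set $A$.

**Proposition (packing form).** *If $K>r$ and every $p_i=1/K$, then*
$$R_+(p)=L(f)+\nu(f),\qquad L(f)=\sum_{|A|\le r}K^{-|A|}\widehat f(A),\qquad \nu(f)=K^{-r}\max_w\sum_Hw_H\Delta f(H).\tag{1}$$

The linear term is cheap to estimate, so the difficulty lies in $\nu$. For $b>r$, a packing can use only $\Theta(K^r)$ of the $\Theta(K^b)$ records and still have constant value. For $b\le r$, each record has probability at most $p_S$. Sparse families of records are then negligible, although the optimal packing may itself be sparse. The removal lemma lets us replace it by a dense one.

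A *weighted $t$-partite $r$-graph* has $t\ge r$ finite probability spaces as parts. An edge has one point in each of $r$ parts, and its weight is the product of their probabilities. A clique has one point in every part, with all its $r$-subsets being edges. Call the graph *robust* if every family of edges meeting all cliques has total weight greater than $e^{-t}$. Define
$$\delta_r(t)=\inf_{G\text{ robust}}\Pr\{\text{independent points from the }t\text{ parts form a clique}\}.$$
The hypergraph removal lemma says that $\delta_r(t)>0$ (Gowers, 2007; Nagle et al., 2006; Rödl & Skokan, 2004). Appendix A.1 gives the form we cite.

## 4 THINNING AND UNIFORM ACQUISITION COMPLEXITY

For $0<\tau\le1$ and independent uniform $U_i\in(0,1)$, set
$$\widetilde p_i=\max(p_i,\tau)\,\mathbf 1\{U_i\le p_i/\tau\}.$$
This is threshold sampling (Duffield et al., 2005). It satisfies $\mathbb E\widetilde p_i=p_i$, and the expected number of surviving candidates is at most $\sum_ip_i/\tau$.

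**Theorem 1 (Thinning preserves the worst risk).** *Let $b\le r$, $\mu\ge1$, $0<\epsilon\le1/2$ and $\sum_ip_i\le\mu$. For any integer $t\ge(\mu/\epsilon)^C$, put $\tau=e^{-t}\delta_r(t)^2$. Then, for every $\theta$,*
$$R_+(p)-\epsilon\le\mathbb E R_+(\widetilde p)\le R_+(p).\tag{2}$$
*For $b=1$, one may take $\tau=(\epsilon/\mu)^C$.*

The audit keeps a prefix of total probability $O(1/\epsilon)$, thins it, and solves the moment program on the survivors. Averaging over repetitions gives the upper bounds below.

**Theorem 2 (Uniform acquisition).** *For sufficiently small $\epsilon$ and $t=\lceil\epsilon^{-C}\rceil$:*

| | lower bound on $N^*_{b,r}(\epsilon)$ | upper bound on $N^*_{b,r}(\epsilon)$ |
|---|---|---|
| $b=1$ | $c\epsilon^{-2}$ | $\epsilon^{-C}$ |
| $2\le b\le r$ | $\exp(c\epsilon^{-(b-1)})$ | $(e^t/\delta_r(t))^C<\infty$ |
| $b>r$ | $\infty$ | none |

*The upper budgets are deterministic. For $p_i=1/K$ and all sufficiently large $K$,*
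$$N(\epsilon;p)\ge\begin{cases}\min\{K^c,\exp(c\epsilon^{-(b-1)})\},&2\le b\le r,\\ cK^{b-r},&b>r.\end{cases}\tag{3}$$

Two differences from the bounded-bias rates follow. First, odd moments matter: top-three selection has a uniform audit at $r=3$ and none at $r=2$. Second, no fixed moment order makes the top-two cost polynomial. Indeed, by (3), a bound $A(p_0)\epsilon^{-C}$ valid for all $\epsilon\le1/2$ requires $A(p_0)\ge p_0^{-c}$ as $p_0\to0$, whenever $b\ge2$.

For the exponential bound, the empty and singleton records impose a penalty that only high sets of size $\Omega(1/\epsilon)$ can repay. The full records carry random signs. Independent signs admit a profitable packing. A hidden blow-up of exponentially many classes does not. The two instances look alike until the auditor touches two candidates in one class.

## 5 REMOVAL BOUNDS AND FEASIBLE-LAW OUTPUT

At the largest auditable breadth, the removal function constrains every algorithm.

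**Theorem 3 (Removal is necessary).** *For all sufficiently large integers $t$,*
$$N^*_{r,r}(e^{-2t})\ge c\,\delta_r(t)^{-1/(2t)}.\tag{4}$$
*Consequently, $N^*_{r,r}(\epsilon)$ is bounded by a fixed-height tower of exponentials in $1/\epsilon$ if and only if $1/\delta_r(t)$ is bounded by a fixed-height tower in $t$.*

For top-two selection under pairwise independence, Theorem 2 and Fox (2011) give a tower of height $\epsilon^{-C}$. An audit with elementary cost would give elementary bounds for graph clique removal, including triangle removal.

**Proposition 4 (No uniform budget for a law).** *Let $p_i=1/K$, with $K$ sufficiently large and $\epsilon$ sufficiently small. For every $b\ge1$, returning $P\in\mathcal U_r(p)$ with $P(f)\ge R_+(p)-\epsilon$, with probability $15/16$, requires $cK$ expected queries.*

Thus, for $b\le r$, the ratio of law cost to scalar cost is unbounded at fixed accuracy, on the full class of means.

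## 6 CONCLUSION AND OUTLOOK

A uniform audit exists precisely when the moment order reaches the selector's breadth. Its cost is polynomial only at breadth one, and at $b=r$ it is governed by clique removal. We have not determined the exponent at $b=1$, or the growth rate between the two bounds for $2\le b<r$. In the latter range it is natural to ask whether $b$-uniform removal governs the cost.

## REFERENCES

N. Alon. Testing subgraphs in large graphs. *Random Struct. Algorithms* 21, 2002.

N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67, 2003.

N. Alon, O. Goldreich, Y. Mansour. Almost k-wise independence versus k-wise independence. *Inf. Process. Lett.* 88, 2003.

Anonymous. Risk identification and evidence complexity for verifier-guided selection. Submission to ICLR 2027, 2026.

I. Benjamini, O. Gurel-Gurevich, R. Peled. On K-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

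J. Brooks, R. Chacon. Continuity and compactness of measures. *Adv. Math.* 37, 1980.

S. O. Chan, T. d'Orsi, J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

N. Duffield, C. Lund, M. Thorup. Learn more, sample less. *IEEE Trans. Inf. Theory* 51, 2005.

J. Fox. A new proof of the graph removal lemma. *Ann. Math.* 174, 2011.

N. Gladkov, A. Kolesnikov, A. Zimin. The multistochastic Monge–Kantorovich problem. arXiv:2008.07926, 2020.

O. Goldreich, L. Trevisan. Three theorems regarding testing graph properties. *Random Struct. Algorithms* 23, 2003.

W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. Math.* 166, 2007.

P. Haxell, V. Rödl. Integer and fractional packings in dense graphs. *Combinatorica* 21, 2001.

L. Lovász, K. Vesztergombi. Non-deterministic graph property testing. *Combin. Probab. Comput.* 22, 2013.

B. Nagle, V. Rödl, M. Schacht. The counting lemma for regular k-uniform hypergraphs. *Random Struct. Algorithms* 28, 2006.

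R. O'Donnell, Y. Zhao. On closeness to k-wise uniformity. *APPROX/RANDOM*, 2018.

*Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity.* arXiv:2612.11476, 2026.

A. Ramachandra, K. Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516, 2022.

V. Rödl, J. Skokan. Regularity lemma for k-uniform hypergraphs. *Random Struct. Algorithms* 25, 2004.

T. Tao. A variant of the hypergraph removal lemma. *J. Combin. Theory A* 113, 2006.

R. Yuster. Integer and fractional packing of families of graphs. *Random Struct. Algorithms* 26, 2005.

# APPENDIX

Appendix A proves the upper bounds and Appendix B the lower bounds. The mark ⋆ indicates an argument developed for this problem, and △ an adaptation of standard tools.

## A THINNING AND THE UNIFORM AUDIT

### △ A.1 Removal with weights

We use Tao (2006, Corollary 1.14). For fixed $t,r$ and uniform finite parts, a $t$-partite $r$-graph of clique density $\delta$ becomes clique-free after deleting edges of total weight $o(1)$, uniformly as $\delta\to0$.

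For general weights, discard points of weight zero, approximate the others by rationals, and replace each point by proportionally many copies. Apply removal to this blow-up. Delete an original edge if at least a $1/\binom tr$ fraction of its copies were deleted. This multiplies the deleted weight by at most $\binom tr$. A surviving original clique would have a surviving random lift, by a union bound. Hence $\delta_r(t)>0$.

Fox (2011, Theorem 1) shows that an $n$-vertex graph with at most $\delta n^t$ copies of $K_t$ becomes $K_t$-free after $\gamma n^2$ deletions, when $1/\delta$ is a tower of twos of height $5t^4\log(1/\gamma)$. Taking $\gamma=e^{-t}t^{-4}$ bounds $1/\delta_2(t)$ by a tower of height $O(t^5)$.

### △ A.2 Bounded sets and approximate moments

For any $g:2^{[K]}\to[0,1]$, let $R_+(p,g)=\max_{P\in\mathcal U_r(p)}P(g)$. In Appendix A, sums over $A$ range over $|A|\le r$.

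**Lemma 5.** *(a) If a law in $\mathcal U_r(\widetilde p)$ is chosen for each value of $\widetilde p$, their mixture lies in $\mathcal U_r(p)$. (b) Both $R_+(p,g)$ and $\mathbb ER_+(\widetilde p,g)$ are 1-Lipschitz in $p$ for the $\ell_1$ norm.*

*Proof.* Part (a) is the identity $\mathbb E\widetilde p_A=p_A$. For (b), pass the bits through independent channels, each flipping in only one direction, to change their means from $p$ to $p'$. This preserves $r$-wise independence and changes $H$ with probability at most $\|p-p'\|_1$. With common $U_i$, the value $\widetilde p_i$ is nondecreasing in $p_i$. Therefore $\mathbb E|\widetilde p_i-\widetilde p_i'|=|p_i-p_i'|$. □

Part (a) proves the upper inequality in (2). Put $\eta=\epsilon/(16\mu)$. By (b), replacing $p$ with $(1-\eta)p$ costs at most $2\eta\mu$ in total. After dropping zero coordinates, it remains to prove
$$\mathbb ER_+(\widetilde p)\ge R_+(p)-14\eta\qquad\text{when }0<p_i\le1-\eta.\tag{5}$$

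**Lemma 6.** *For an integer $k\ge2\max(r,\mu)$, there is a measure $P'\ge0$ on sets of size at most $k$ such that*
$$P'[A]=(1+s_A)p_A,\quad 0\le s_A\le2\mu/k\quad(|A|\le r),\qquad P'(g)\ge R_+(p,g)-\mu/k.$$

*Proof.* Start from an optimal $P$, and write $(n)_j$ for a falling factorial. Replace each set $H$ of size $n>k$ by the uniform measure on its $k$-subsets, with total mass $P_H(n)_r/(k)_r$. For $A\subseteq H$ of size $a$, this multiplies the contribution to $P[A]$ by $(n-a)_{r-a}/(k-a)_{r-a}\ge1$.

The factor is one when $a=r$. For $a<r$, the total increase is at most
$$\frac{\mathbb E_P[\mathbf 1_{A\subseteq H}(|H|-a)_{r-a}]}{(k-a)_{r-a}}\le p_A(2\mu/k)^{r-a}.$$
Finally, the replaced sets have total mass at most $\mu/k$. □

Call a vector $\pi$ *admissible* if $\sum_i\pi_i\le2\mu$ and $0\le\pi_i\le1-\eta$. With sufficiently large constants, set
$$B=C(\mu/\eta)^{3r},\qquad k=\lceil2\mu B/\eta\rceil,\qquad \rho=Ck^rB/\eta,\qquad \zeta=\rho^{-B/\eta-3}.$$

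**Lemma 7.** *Let $\pi$ be admissible. Let $Q\ge0$ satisfy $Q[A]=(1+s_A)\pi_A+e_A$ with $|s_A|\le\eta/B$, for $|A|\le r$.*

*(a) If every $e_A=0$, then $Q(g)\le R_+(\pi,g)+\eta$.*

*(b) If $Q$ is supported on sets of size at most $k$ and $\sum_A|e_A|\le\zeta$, then $Q(g)\le R_+(\pi,g)+4\eta$.*

*Proof.* Linear programming duality gives coefficients $y_A$ with
$$y(H):=\sum_{A\subseteq H}y_A\ge g(H)\ \text{ for all }H,\qquad\sum_A\pi_Ay_A=R_+(\pi,g).$$
We first bound these coefficients. Let $\Pi_s$ be the product law with means $s\pi$. For $1-\eta/(2\mu)\le s\le1$, we have $\Pi_s\le e\Pi_1$, because $(1-s\pi_i)/(1-\pi_i)\le e^{\pi_i/(2\mu)}$. The polynomial $s\mapsto\Pi_s(y)$ has degree at most $r$ and takes values in $[0,e]$ on this interval. Lagrange interpolation gives $\Pi_s(y)\le C(\mu/\eta)^r$ on $[0,1]$.

At $s=1/(4\mu)$, each set $A$ with $|A|\le r$ has mass at least $s^r\pi_A/2$. Hence $\sum_A\pi_Ay(A)\le C\mu^r(\mu/\eta)^r$. Möbius inversion gives $|y_A|\le\sum_{A'\subseteq A}y(A')$. Also $\sum_{A\supseteq A'}\pi_A\le C\mu^r\pi_{A'}$. Thus
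$$\sum_A\pi_A|y_A|\le B.\tag{6}$$
Part (a) follows from $Q(g)\le Q(y)$.

For (b) we use a pigeonhole argument in the spirit of the biting lemma (Brooks & Chacon, 1980). By (6), some $M=\rho^j$ with $0\le j\le B/\eta$ satisfies
$$\sum_{M<|y_A|\le\rho M}\pi_A|y_A|\le\eta.$$
Let $y'$ keep the coefficients with $|y_A|\le M$. Let $y''$ have coefficients $|y_A|$ on the displayed band and zero elsewhere. Call $A$ large if $|y_A|>\rho M$, and let $\mathcal E$ be the event that $H$ contains a large set. The large sets have $\sum\pi_A\le B/(\rho M)$.

Considering $\mathcal E$ and its complement separately, and using $y\ge g\ge0$, gives
$$g\le y'+y''+2M(k+1)^r\mathbf 1_{\mathcal E}\quad(|H|\le k),\qquad y'\le y+y''+M(|H|+1)^r\mathbf 1_{\mathcal E}.$$
Integrate the first inequality against $Q$ and the second against $\Pi_1$. Use a union bound over large sets and $\mathbb E_{\Pi_1}[(|H|+1)^r\mathbf 1_{A\subseteq H}]\le C\mu^r\pi_A$. This yields
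$$Q(g)\le\Pi_1(y')+2\eta+\rho M\zeta+2M(k+1)^r\Big(\frac{2B}{\rho M}+\zeta\Big),$$
$$\Pi_1(y')\le R_+(\pi,g)+\eta+C\mu^rB/\rho.$$
Since $M\zeta\le\rho^{-3}$ and $\mu\le k$, the terms involving $\rho$ or $\zeta$ total at most $\eta$. □

### ⋆ A.3 A dense substitute for the worst law

Take $P'$ from Lemma 6 for $g=f$ and the value of $k$ above. Put
$$\zeta'=\eta\zeta/2,\qquad M=1+3/\zeta',\qquad W=1+M(k+1)^r,\qquad D=\frac{2W}{\eta\,\delta_r(t)}.$$
The quantities $k$, $\log(1/\zeta')$ and $\log W$ are at most $(\mu/\epsilon)^C$, independently of $t$.

**Lemma 8.** *If $b\le r$ and $t\ge(\mu/\epsilon)^C$, there is a measure $Q$ on sets of size at most $k$ with*
$$0\le Q_H\le Dp_H,\qquad\sum_A|Q[A]-P'[A]|\le\zeta',\qquad Q(f)\ge P'(f)-5\eta.$$

*Proof.* Let $E(Q)=\sum_A|Q[A]-P'[A]|$. The minimax theorem gives
$$\max_{0\le Q_H\le Dp_H}\{Q(f)-ME(Q)\}=\min_{|y_A|\le M}\Big\{P'(y)+D\sum_{|H|\le k}p_H\,(f(H)-y(H))_+\Big\}.\tag{7}$$
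It suffices to show that the right side is at least $P'(f)-5\eta$. Indeed, a maximizer then has the required value. It also satisfies $ME(Q)\le Q[\varnothing]+1\le3+E(Q)$, so $E(Q)\le\zeta'$.

Fix $y$. We have $|f-y|\le W$ on sets of size at most $k$, and $P'[A]\le2p_A$. Suppose the sets with $f-y>\eta$ have $\sum p_H\ge\delta_r(t)$. Then the expression being minimized in (7) is at least $P'(f)-2W+D\eta\delta_r(t)=P'(f)$. We may therefore assume that this sum is below $\delta_r(t)$.

Round every $y_A$ and $\theta_S$ down to a multiple of $h=\eta/(2(k+1)^r)$. The *type* of $H=\{i_1<\dots<i_n\}$ records $n$ and these rounded values on all subsets of $H$, indexed by their positions. There are at most $Z=(k+1)(3M/h)^{2(k+1)^r}$ types. Within a type, $f-y$ varies by at most $\eta$.

Fix a type containing a set with $f-y>2\eta$. All its sets have $f-y>\eta$, so their total weight is below $\delta_r(t)$. Form a $t$-partite $r$-graph as follows.

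- The first $n$ parts are copies of $[K]\cup\{*\}$, with weight $p_i/\mu$ at $i$ and the remaining weight at $*$.
- The other $t-n$ parts are single points.
- An $r$-tuple is an edge if its coordinates in the first $n$ parts avoid $*$, increase strictly with the part index, and have the type's rounded values on all their subsets.

Since $r\ge\max(2,b)$, the cliques correspond exactly to the sets of this type. Their density is below $\delta_r(t)$. Some family of edges of total weight at most $e^{-t}$ therefore meets all of them. These edges give sets $A$ with $\sum p_A\le\mu^re^{-t}$, such that every set of the type contains one. The type thus has $P'$-mass at most $2\mu^re^{-t}$.

Summing over types,
$$P'(y)\ge P'(f)-4\eta-2WZ\mu^re^{-t}.$$
The last error term is at most $\eta$, because $\log(WZ)\le(\mu/\epsilon)^C$. □

### ⋆ A.4 Proof of Theorem 1

Put $\widetilde Q_H=Q_H\widetilde p_H/p_H$. Then
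$$\widetilde Q[A]=\frac{\widetilde p_A}{p_A}Y_A,\qquad Y_A=\sum_{J\cap A=\varnothing}Q_{A\cup J}\frac{\widetilde p_J}{p_J}.$$
The variable $Y_A$ is independent of $\widetilde p_A$ and has mean $Q[A]$. Since $\mathbb E(\widetilde p_i/p_i)^2\le1+\tau/p_i$,
$$\begin{aligned}\operatorname{Var}Y_A&\le D^2p_A^2\sum_{J,J'}p_Jp_{J'}\Big(\prod_{i\in J\cap J'}(1+\tau/p_i)-1\Big)\\&=D^2p_A^2\Big(\prod_i\big((1+p_i)^2+\tau p_i\big)-\prod_i(1+p_i)^2\Big)\le2\tau\mu e^{2\mu}D^2p_A^2.\end{aligned}$$
The bound for $A=\varnothing$ also applies to $\widetilde Q(f)$, whose mean is $Q(f)$.

We have $D\sqrt\tau=2We^{-t/2}/\eta$. The lower bound on $t$ therefore ensures $e^{2\mu}D\sqrt{2\tau\mu}\le\zeta'\le\eta^2$. With $s_A$ from Lemma 6, write $\widetilde Q[A]=(1+s_A)\widetilde p_A+e_A$. Using $\sum_Ap_A\le e^\mu$,
$$\mathbb E\sum_A|e_A|=\sum_A\mathbb E|Y_A-P'[A]|\le2\zeta'=\eta\zeta.$$
Also $\operatorname{Var}\sum_i\widetilde p_i\le\tau\mu$. By Markov and Chebyshev, with probability at least $1-3\eta$ the vector $\widetilde p$ is admissible, $\sum_A|e_A|\le\zeta$, and $\widetilde Q(f)\ge Q(f)-\eta$. On this event, Lemmas 6–8 give
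$$R_+(\widetilde p)\ge Q(f)-5\eta\ge R_+(p)-11\eta.$$
This proves (5).

**Breadth one.** Split $[K]$ greedily into $O(\mu^2/\eta)$ consecutive intervals, each a singleton or of mass at most $\eta/\mu$. Split each interval into cells according to $\theta_{\{i\}}$ rounded down to a multiple of $\eta$. There are at most $m=C\mu^2/\eta^2$ cells.

Let $g(\varnothing)=\theta_\varnothing$. Otherwise let $g(H)$ be the least rounded loss among the highs in the first occupied interval. This function depends only on the cell counts. Under any $P\in\mathcal U_r(p)$, some interval contains two highs with probability at most $\eta$, so $|P(f)-P(g)|\le2\eta$. By Lemma 5(a), replacing $f$ with $g$ in (5) costs at most $4\eta$.

Call $i$ light if $p_i<\tau$, and let $\mu_j$ be the light mass of cell $j$. Delete the light candidates in cells with $\mu_j<\eta/m$. By Lemma 5(b), this costs at most $2\eta$.

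Put $\xi=c\eta/B$ and $k'=\lceil\mu/\xi\rceil$, and take any $\tau\le\eta^2\xi^2/(m^2\mu)$. Let $n_j$ count the light survivors in cell $j$. The variable $\tau n_j$ has mean $\mu_j$ and variance at most $\tau\mu_j$. With probability at least $1-\eta$, every cell with light mass satisfies $|\tau n_j/\mu_j-1|\le\xi$. On this event those cells have $n_j\ge k'$, and $\widetilde p$ is admissible.

Take $P'$ from Lemma 6 for $g$ and $k'$. In each cell, replace the light highs by a uniform set of equally many light survivors, independently across cells. The resulting measure $Q$ has $Q(g)=P'(g)$. If $A$ consists of a nonlight set $A_0$ and $a_j$ light survivors from each cell $j$, then
$$Q[A]=\frac{\sum_{A'}P'[A_0\cup A']}{\prod_j\binom{n_j}{a_j}}=(1+O(\xi))\,p_{A_0}\prod_{j:a_j>0}(\mu_j/n_j)^{a_j}=(1+O(\xi))\widetilde p_A.$$
Here $A'$ ranges over light sets with cell counts $a_j$. We used that the sum of $p_{i_1}\cdots p_{i_a}$ over distinct light indices in cell $j$ lies between $(\mu_j-r\tau)^a$ and $\mu_j^a$. For all other $A$, both $Q[A]$ and $\widetilde p_A$ vanish.

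Lemma 7(a) gives $R_+(\widetilde p,g)\ge R_+(p,g)-2\eta$ on the event. The errors total at most $9\eta$, proving (5). □

### △ A.5 The upper bounds in Theorem 2

Keep the shortest prefix of mass at least $32/\epsilon$, or all candidates if there is none. In the first case, Chebyshev's inequality shows that the prefix has fewer than $b$ highs with probability at most $\epsilon/8$. Laws restrict to the prefix and extend from it independently, so $R_+$ changes by at most $\epsilon/8$. Apply Theorem 1 with $\mu=32/\epsilon+1$ and error $\epsilon/8$.

In one round, draw $\widetilde p$. If more than $n=8\mu/(\epsilon\tau)$ candidates survive, return zero. This has probability at most $\epsilon/8$. Otherwise estimate all of the at most $(n+1)^b$ surviving record means within $\epsilon/8$, with total failure probability $\epsilon/8$. Return $R_+(\widetilde p)$ computed from these estimates.

The output lies in $[0,1]$. Given the past, its mean is within $5\epsilon/8$ of the target. By Azuma's inequality, the average of $C\epsilon^{-2}$ rounds is a valid audit. It uses at most $(\mu/(\epsilon\tau))^C$ queries. □

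## B PACKINGS AND LOWER BOUNDS

Throughout this appendix, $p_i=1/K$.

### ⋆ B.1 The packing form and two record losses

*Proof of (1).* Every feasible $P$ satisfies $P(f)=L(f)+P(\Delta f)$, and the weights $K^rP_H$ for $|H|>r$ form a packing.

Conversely, given a packing, set $P_H=K^{-r}w_H$ for $|H|>r$. For $|A|=r,r-1,\dots,0$, define
$$P_A=K^{-|A|}-\sum_{H\supsetneq A}P_H.$$
All moment equations hold. For $|A|=r$, the packing constraint gives $P_A\ge0$. For smaller $A$, downward induction gives
$$\sum_{H\supsetneq A}P_H\le\sum_{i\notin A}P[A\cup\{i\}]\le K^{-|A|}.\qquad\square$$

Constant means with Bernoulli responses give $N(\epsilon;p)\ge c\epsilon^{-2}$ for small $\epsilon$. This is the first lower bound in Theorem 2.

**Lemma 9.** *Let $\epsilon$ be sufficiently small. Suppose two random losses satisfy $\nu\le\epsilon$ and $\nu\ge6\epsilon$, respectively, each with probability at least $0.9$. Suppose that, for any algorithm making $q$ exact queries to $\theta$, the two transcripts can be coupled to agree with probability at least $0.9$. Then $N(\epsilon;p)\ge cq$.*

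*Proof.* The functional $L(f)$ is linear in $\theta$, with absolute coefficient sum at most $\sum_a2^a/a!=e^2$. Sampling its terms estimates it within $\epsilon$, with failure probability $1/16$, using $C\epsilon^{-2}$ queries.

Simulate Bernoulli responses from exact values, and stop an audit of expected cost $N$ after $16N$ queries. Subtracting the two estimates gives $\nu$ within $2\epsilon$ with probability at least $13/16$. The probabilities that this estimate exceeds $3.5\epsilon$ differ by more than $0.4$ between the two experiments. Hence $16N+C\epsilon^{-2}\ge q$. Now use $N\ge c\epsilon^{-2}$. □

For $b\le r$ and a function $\phi$ on $b$-sets, define
$$u(H)=(-1)^{r-1}\big(r\mathbf 1_{|H|=0}+\mathbf 1_{|H|=1}\big),\qquad v(H)=(-1)^{r-b+1}\phi(C_b(H))\mathbf 1_{|H|\ge b}.$$
The function $v$ depends only on the record. So does $u$ when $b\ge2$. For $S\subseteq H$, let $\ell(S)$ count the elements of $H\setminus S$ below $\max S$. For $n=|H|>r$,
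$$\Delta u(H)=-\binom{n-2}{r-1},\qquad\Delta v(H)=\sum_{S\subseteq H,\ |S|=b,\ \ell(S)\ge1}\binom{\ell(S)-1}{r-b}\phi(S).\tag{8}$$

The first identity holds because the polynomial $\binom{n-2}{r-1}$ agrees with $u$ at $n=0,\dots,r$. For the second, write $X_i=\mathbf 1_{i\in H}$. Record $S$ has indicator $\prod_{i\in S}X_i\prod_{j<\max S,\,j\notin S}(1-X_j)$. At $H\supseteq S$, its terms of degree at most $r$ sum to $\sum_{j\le r-b}(-1)^j\binom{\ell(S)}j$. This is $1$ if $\ell(S)=0$, and $(-1)^{r-b}\binom{\ell(S)-1}{r-b}$ otherwise.

### ⋆ B.2 The exponential bound

Let $2\le b\le r$, let $k\ge r^r$ be a large integer, and put $\kappa=\binom{r-1}{b-1}$. For signs $\phi(S)\in\{-1,1\}$, use the loss
$$f=\frac12+\frac1{2r}\Big(u+\frac v{2\kappa k}\Big).$$
It lies in $[0,1]$, since $u$ and $v$ have disjoint supports.

For an $r$-set $A$, let $\psi(A)$ sum $\phi(S)$ over the $\kappa$ subsets $S\subseteq A$ of size $b$ that contain $\max A$. Let $\overline\psi(H)$ be the average of $\psi$ over the $r$-subsets of $H$. Then
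$$\binom nr\overline\psi(H)=\sum_{S\subseteq H,\ |S|=b}\binom{\ell(S)}{r-b}\phi(S).\tag{9}$$
By Pascal's identity, this differs from $\Delta v(H)$ by at most $n^{r-1}\le\binom nr r^r/n$. Moreover,
$$\binom{n-2}{r-1}\Big/\binom nr=\frac{r(n-r)}{n(n-1)}\in\Big[\frac1n,\frac rn\Big].$$
Consequently,
$$\overline\psi(H)-\frac{4r\kappa k}n\ \le\ \frac{4r\kappa k\,\Delta f(H)}{\binom nr}\ \le\ \overline\psi(H)-\frac{\kappa k}n.\tag{10}$$
In particular, $\Delta f(H)\le0$ for $n\le k$. Below, a *biased sign* equals $1$ with probability $1/4$ and $-1$ otherwise.

**A hidden blow-up.** Put $m=\lfloor\exp(k^{b-1}/(16r^r))\rfloor$. Give each candidate an independent uniform class in $[m]$, and each $b$-set of classes an independent biased sign. Let $\phi(S)$ be the sign of its classes if they are distinct, and $-1$ otherwise.

Fix an ordered list of $k$ distinct classes. For a $k$-set with this list, (9) expresses $\overline\psi$ as a weighted sum of independent signs. The weights sum to $\kappa$ and lie in $[0,r^rk^{-b}]$. The mean is $-\kappa/2$, so Hoeffding's inequality gives $\Pr(\overline\psi>0)\le\exp(-k^b/(8r^r))$. Take a union bound over at most $m^k$ lists. With probability at least $0.95$, every $k$-set with distinct classes has $\overline\psi\le0$.

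On this event, let $|H|>k$, and let $\chi$ be the fraction of its pairs that share a class. Averaging over $k$-subsets gives $\overline\psi(H)\le\kappa\binom k2\chi$. At least a $\chi$ fraction of the $r$-subsets of $H$ repeat a class. By (10),
$$\Delta f(H)\le k\cdot\#\{A\subseteq H:|A|=r,\ A\text{ repeats a class}\}.$$
The packing constraints now bound $\nu$ by $kK^{-r}$ times the number of such $r$-sets in $[K]$. This bound has expectation at most $k/m$. Hence $\nu\le20k/m$ with probability at least $0.9$.

**Independent signs.** Now let all $\phi(S)$ be independent biased signs, and put $n=8rk$. Call a set positive if all its $b$-subsets have sign $1$. By (10), a positive $n$-set has $\Delta f\ge\binom nr/n$.

For a positive $r$-set $A$, let $T_A$ count the positive $n$-sets containing it. Put $\overline T=\mathbb E[T_A\mid A\text{ positive}]$ and $z_A=T_A/\overline T$. Two uniform $n$-sets containing $A$ share $j$ further points with probability at most $(n^2/(K-r))^j$. They then share at most $jn^{b-1}$ signs not contained in $A$. Therefore
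$$\operatorname{Var}(z_A\mid A\text{ positive})\le\sum_{j\ge1}\Big(\frac{n^24^{n^{b-1}}}{K-r}\Big)^j\le e^{-k},$$
provided $K\ge\exp(C_1k^{b-1})$.

Give weight $1/(2\overline T)$ to each positive $n$-set all of whose $r$-subsets have $z_A\le2$. This is a packing, and
$$\binom nr\sum_Hw_H\ge\frac12\sum_{A\text{ positive}}\Big(z_A-\binom nr z_A\mathbf 1_{z_A>2}\Big)\ge\sum_{A\text{ positive}}\Big(\frac12-|z_A-1|-n^r(z_A-1)^2\Big).$$
The subtracted terms have total expectation at most $K^r(e^{-k/2}+n^re^{-k})$. The number of positive $r$-sets has mean at least $cK^r$ and variance $O(K^{2r-1})$. By Markov and Chebyshev, $\nu\ge c_1/k$ with probability at least $0.9$ for large $k$.

**Comparison.** An algorithm with $q$ exact queries touches at most $bq$ candidates. Draw their classes as they are touched. Until a class repeats, distinct queried $b$-sets have independent biased signs in both experiments. The transcripts can thus be coupled with failure probability at most $(bq)^2/m$.

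Put $\epsilon_k=c_1/(6k)$, which exceeds $20k/m$ for large $k$. Lemma 9 gives $N(\epsilon_k;p)\ge c\sqrt m$. Choose the largest $k$ with $\epsilon_k\ge\epsilon$ and $K\ge\exp(C_1k^{b-1})$. This proves the first line of (3). □

### △ B.3 Large breadth and feasible-law output

For $b>r$, take a maximal family $\mathcal F$ of $b$-sets in which no $r$-set is covered twice. Counting and maximality give
$$\binom Kr\Big/\binom br^2\le|\mathcal F|\le\binom Kr.$$
Compare $\theta=0$ with the indicator of a uniformly permuted copy of $\mathcal F$. In the second case $f$ vanishes on sets of size at most $r$, so $\Delta f=f$ and $\nu\ge K^{-r}|\mathcal F|\ge c$. Along the all-zero transcript, each query belongs to the permuted family with probability at most $CK^{r-b}$. Lemma 9 proves the second line of (3) and completes Theorem 2. □

*Proof of Proposition 4.* Take independent fair signs $\phi_i$. Set $f(\varnothing)=1/2$ and $f(H)=(1+(-1)^r\phi_{\min H})/2$ otherwise. This is a record loss at every breadth. By (8) at breadth one, $\Delta f(H)=\phi_{\max H}/2$ when $|H|=r+1$.

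Give weight $1/K$ to each such set with $\phi_{\max H}=1$. This is a packing. The resulting lower bound in (1) is affine in the signs, with coefficients $O(1/K)$ and mean $\frac12+\frac14K^{-r-1}\binom K{r+1}$. Thus $R_+\ge1/2+c_2$ with probability $1-o(1)$.

After $q$ exact queries, at most $q$ signs are known. Any feasible law gives the event $\min H=i$ probability at most $1/K$. The returned risk is therefore at most $1/2+q/(2K)$ plus a conditionally centered term of variance at most $1/K$. Stopping at sixteen times the expected cost proves the claim for $\epsilon<c_2/2$. □

### ⋆ B.4 Proof of Theorem 3

Let $b=r$. Choose a robust $t$-partite $r$-graph $G$, with positive point weights and clique density at most $2\delta_r(t)$. Split $[K]$ into consecutive blocks $V_0,\dots,V_t$ of a common large size $n_0$. Each candidate in $V_i$, for $i\ge1$, carries a hidden label from the $i$th part of $G$.

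**The loss.** An $r$-set is *good* if it satisfies all of the following, and *bad* otherwise.

- It is not contained in $V_0$.
- It has at most one point in each of $V_1,\dots,V_t$.
- If it misses $V_0$, its labels form an edge of $G$.

Put $s=t+r$ and $J=\binom{s+1}r$. Let $\phi=1$ on good sets and $\phi=-J$ on bad sets. By (8), $\Delta v(H)$ sums $\phi$ over all $r$-subsets of $H$ except $C_r(H)$. Define
$$\lambda(n)=\frac{\binom nr-1}{\binom{n-2}{r-1}}=\frac{n+r-1}r+o(1),\qquad\Gamma=\max_{r<n<s}\lambda(n).$$
For large $t$, we have $\lambda(s)-\Gamma\ge1/(2r)$. Use the loss
$$f=\tfrac12+\alpha(v+\Gamma u),\qquad\alpha=\frac1{2(J+r\Gamma)}\ge t^{-C}.$$
Call $H$ *special* if it consists of $r$ points of $V_0$ and one point of each other block, with labels forming a clique. We claim
$$\Delta f(H)\ge\alpha/(2r)\ \text{ for special }H,\qquad\Delta f(H)\le0\ \text{ otherwise}.\tag{11}$$

The choice of $\Gamma$ proves this for special sets and for $|H|<s$. Suppose $|H|\ge s$ and no $r$-subset other than $C_r(H)$ is bad. Then $|H\cap V_0|\le r$. Also, no other block contains two points of $H$. For $r\ge3$, such a pair would lie in several bad subsets. For $r=2$, it would have to be the first pair, which forces $H\cap V_0=\varnothing$ and $|H|\le t+1<s$. It follows that $H$ is special.

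A nonspecial $s$-set therefore has a term $-J$ in $\Delta v$, and so $\Delta v\le0$. If $|H|>s$, each $(s+1)$-subset contains a bad $r$-set other than its own first one. That set also differs from $C_r(H)$. By averaging, at least a $1/J$ fraction of the $r$-subsets of $H$ contribute $-J$. Again $\Delta v\le0$, which proves (11).

**Independent labels.** Draw all labels independently from their parts. For large $n_0$, with probability at least $0.9$ every label occurs at least half as often as expected.

Let $\omega$ be a measure on the cliques of $G$ with maximum total mass, subject to each edge carrying at most its own weight. The saturated edges meet every clique. Their total weight exceeds $e^{-t}$ by robustness, so $\omega$ has mass at least $e^{-t}t^{-r}$.

Lift $\omega$ to special sets by choosing a uniform candidate with each required label and a uniform $r$-subset of $V_0$. The marginals of $\omega$ on at most $r$ parts are dominated by the product weights. Hence an $r$-set with $a$ points in $V_0$ carries mass at most
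$$(r/n_0)^a(2/n_0)^{r-a}\le(r/n_0)^r.$$
Multiplying by $(n_0/r)^r$ gives a packing. By (11), $\nu\ge e^{-t}t^{-C}\ge6e^{-2t}$ for large $t$.

**Labels from a small sample.** Put $m=\lfloor(20\delta_r(t))^{-1/t}\rfloor$. If $m=0$, then (4) follows from $N\ge c\epsilon^{-2}$. Otherwise draw a list of $m$ independent points from each part. Label each candidate by an independent uniform entry of its list.

With probability at least $1-2m^t\delta_r(t)\ge0.9$, the lists contain no clique. Then (11) gives $\nu=0$. Until two touched candidates use the same list entry, their labels are independent samples from the parts, as in the first experiment. The transcripts of $q$ queries can therefore be coupled with failure probability at most $(rq)^2/m$.

Lemma 9 gives $N^*_{r,r}(e^{-2t})\ge c\sqrt m$, which proves (4). Thus $1/\delta_r(t)\le(CN^*_{r,r}(e^{-2t}))^{2t}$. Together with the upper bound in Theorem 2, this proves the equivalence. □
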